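\documentclass{article}

\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\hf{\hat{f}}
\def\ErrS{\mathrm{ErrS}}
\def\ErrR{\mathrm{ErrR}}
\def\BR{B_{\mathrm{R}}}
\def\VR{V_{\mathrm{R}}}
\def\Var{\mathrm{Var}}
\def\tr{\mathrm{tr}}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\title{From Training to Test and Back: A Short Proof that Least Squares
Has Nonnegative Excess Bias and Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In regression with random covariates, predictions can be assessed at the
training covariates (``Same-X'') or at fresh ones (``Random-X''). Rosset and
Tibshirani proved that, for least squares, neither the squared bias nor the
variance can decrease in passing from the first setting to the second. Existing
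proofs of the variance statement rest on convexity of the matrix inverse, or on
a rank-one update formula followed by Jensen's inequality. We give a proof that
needs neither. The hat matrix is the product of the matrix that predicts from
the training set to a test set and the matrix that predicts back. These two
factors have the same distribution, and $2ab \leq a^2+b^2$ finishes the
argument. The same symmetry is the one already used for the bias, so the full
theorem comes down to two one-line inequalities, with no moment conditions on
the covariates. The slack in these inequalities gives exact formulas for excess
bias and variance, and identifies all cases of equality.
\end{abstract}

\section{Introduction}

The accuracy of a fitted regression function depends on where it is asked to
predict. Covariance penalties such as Mallows' Cp measure its error at the
covariate values seen in training, whereas in applications it usually meets new
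ones. \citet{rosset2020} call these the ``Same-X'' and ``Random-X'' settings,
and they split the gap between the two errors into an {\it excess bias} and an
{\it excess variance}. Their main result, Theorem 1 of their paper, makes two
claims about least squares, for any covariate distribution and whether or not
the linear model is correct.
\begin{enumerate}
\item[(i)] The excess bias is nonnegative.
\item[(ii)] The excess variance is nonnegative.
\end{enumerate}
Claim (i) is known to follow from letting the training and test sets trade
places. Claim (ii) has been treated separately, as a fact about the inverse of
a random matrix. We show that trading places proves it as well.

\subsection{Notation and assumptions}

Our assumptions are those of \citet{rosset2020}. The pairs
$(x_i,y_i) \in \mR^p \times \mR$, $i=0,1,\ldots,n$, are i.i.d., with
$$
y_i = f(x_i) + \epsilon_i,
$$
where $\epsilon_i$ is independent of $x_i$ and has mean zero and finite
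variance $\sigma^2$. The function $f$ and the law $Q$ of $x_i$ are arbitrary,
subject only to the rank condition below. The pair $(x_0,y_0)$ is reserved for
testing. The other pairs form the response vector $Y \in \mR^n$ and the matrix
$X \in \mR^{n \times p}$ with rows $x_1,\ldots,x_n$. We assume that $X$ has
rank $p$ almost surely, so that the least squares fit
$$
\hf_n(x) = x^T (X^T X)^{-1} X^T Y
$$
is defined. A function applied to a matrix acts row by row, as in
$f(X)=(f(x_1),\ldots,f(x_n))$, and $\|M\|_F^2$ is the sum of the squared
entries of a matrix $M$.

\subsection{Related work}

We know of three earlier routes to claim (ii).\footnote{Numbered references to
\citet{rosset2020} and \citet{mourtada2022} follow the arXiv versions.}
\citet{rosset2020} use independence to write the Random-X variance as
$(\sigma^2/n)\,\tr(\mE[(X^TX)^{-1}]\,\mE[X^TX])$. They then invoke the theorem
of \citet{groves1969} that $\mE[A^{-1}]-(\mE A)^{-1}$ is positive semidefinite
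for a random positive definite $A$, when the expectations exist.
\citet[Section 2.1]{mourtada2022} whitens the covariates by
$(\mE[x_1x_1^T])^{-1/2}$, and applies Jensen's inequality to the convex map
$A \mapsto \tr(A^{-1})$. Finally, \citet[Theorem 2 and Corollary
1]{mourtada2022} uses the Sherman--Morrison formula to express the variance
through the leverage of $x_0$ among $n+1$ points, and then applies
exchangeability and Jensen's inequality. This third route gives the stronger
lower bound $\sigma^2p/(n-p+1)$ on the Random-X variance, which we do not
reprove.

For claim (i) we have no new idea. Our line for it is the argument of
\citet[Theorem 4]{rosset2020} with the ridge penalty removed. It is also the
standard proof that expected training error is at most expected test error
\citep[Exercise 2.9]{hastie2009}.

Two ingredients of our argument for (ii) have precedents. Writing Random-X
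variance in terms of squared prediction weights is standard; see, e.g.,
\citet{luan2021}. Also, when expressed through $A=X^TX$ and $A_0=X_0^TX_0$, the
deterministic inequality \eqref{eq:var} below is the known fact
$\tr(A^{-1}A_0)+\tr(A_0^{-1}A) \geq 2p$; see \citet[Lemma 2.1]{belmega2009},
who credit \citet{abadir2005}. We do not assume this fact. Our contribution is
the observation that the factorization \eqref{eq:trip} makes it immediate, and
that the symmetry used for (i) then gives (ii). We are not aware of an earlier
proof of the theorem along these lines.

\section{Decomposing prediction error}

We recall the definitions from \citet{rosset2020}. The Same-X (squared) bias
and variance, and their Random-X counterparts, are
\begin{align*}
B &= \mE\Big(\mE\big(\hf_n(x_1)\,|\,X\big)-f(x_1)\Big)^2, &
V &= \mE\,\Var\big(\hf_n(x_1)\,|\,X\big), \\
\BR &= \mE\Big(\mE\big(\hf_n(x_0)\,|\,X,x_0\big)-f(x_0)\Big)^2, &
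\VR &= \mE\,\Var\big(\hf_n(x_0)\,|\,X,x_0\big).
\end{align*}
The mean squared error in predicting a fresh response is $\ErrS=\sigma^2+B+V$
at $x_1$, and $\ErrR=\sigma^2+\BR+\VR$ at $x_0$. The excess bias and excess
variance are
$$
B^+ = \BR - B \quad \text{and} \quad V^+ = \VR - V.
$$
We allow $B,V,\BR,\VR$ to take values in $[0,\infty]$, and read $B^+ \geq 0$ as
$\BR \geq B$, which makes sense even if $B$ is infinite.

Let $X_0 \in \mR^{n\times p}$ be a test matrix, distributed as $X$ and
independent of $(X,Y)$. The predictions at the training and test points are
$\hf_n(X)=HY$ and $\hf_n(X_0)=SY$, where
$$
H = X(X^TX)^{-1}X^T \quad \text{and} \quad S = X_0(X^TX)^{-1}X^T.
$$
Given $(X,X_0)$, the vector $Y$ has mean $f(X)$ and covariance $\sigma^2I$. By
symmetry, each row of $X$ can stand in for $x_1$ in the definitions above, and
each row of $X_0$ for $x_0$. Summing over rows gives
\begin{align}
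\label{eq:same}
nB &= \mE\|Hf(X)-f(X)\|_2^2, & nV &= \mE\|\sigma H\|_F^2, \\
\label{eq:random}
n\BR &= \mE\|Sf(X)-f(X_0)\|_2^2, & n\VR &= \mE\|\sigma S\|_F^2.
\end{align}

\section{Excess bias and variance for least squares}

\subsection{Nonnegativity of $B^+,V^+$}

\begin{thm}[\citealp{rosset2020}, Theorem 1]
\label{thm:main}
The least squares fit satisfies $B^+ \geq 0$ and $V^+ \geq 0$.
\end{thm}

\begin{proof}
Swapping $X$ and $X_0$ preserves their joint law and turns $S$ into
$S_0=X(X_0^TX_0)^{-1}X_0^T$. Multiplying the two matrices, we get
\begin{equation}
\label{eq:trip}
S_0S = X(X_0^TX_0)^{-1}X_0^TX_0(X^TX)^{-1}X^T = H.
\end{equation}

\smallskip
\noindent {\it Variance.} Since $H^TH=H=S_0S$ and $ab \leq (a^2+b^2)/2$,
\begin{equation}
\label{eq:var}
\|H\|_F^2 = \tr(S_0S) = \sum_{i,j=1}^n (S_0)_{ij}S_{ji}
\leq \frac{\|S_0\|_F^2+\|S\|_F^2}{2}.
\end{equation}
Multiply by $\sigma^2$ and take expectations. As $S_0$ and $S$ have the same
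law, \eqref{eq:same} and \eqref{eq:random} give $V \leq \VR$.

\smallskip
\noindent {\it Bias.} The column space of $X$ contains $S_0f(X_0)$, and its
closest point to $f(X)$ is $Hf(X)$, so
\begin{equation}
\label{eq:bias}
\|Hf(X)-f(X)\|_2^2 \leq \|S_0f(X_0)-f(X)\|_2^2.
\end{equation}
Take expectations and swap $X$ and $X_0$ on the right. Then \eqref{eq:same} and
\eqref{eq:random} give $B \leq \BR$.
\end{proof}

Adding the two inequalities compares the prediction errors.

\begin{cor}
The least squares fit satisfies $\ErrR \geq \ErrS$.
\end{cor}

In words, \eqref{eq:trip} describes a round trip. If we fit a linear function
on the training set, evaluate it on the test set, and refit to those values, we
recover the function we started with. The Same-X variance is therefore an inner
product of the outward and return weights, while the Random-X variance is the
mean squared norm of either one.

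Compared with the earlier proofs, this one does without population moment
matrices, matrix square roots, eigenvalues, the semidefinite order, inverse
update formulas and Jensen's inequality. Both sides of \eqref{eq:var} and
\eqref{eq:bias} are nonnegative scalars, so there is also no integrability to
check.

\subsection{Exact formulas and cases of equality}

The proof of Theorem \ref{thm:main} is complete. As a by-product, we can read
off the size of the two gaps. Let $\beta=(X^TX)^{-1}X^Tf(X)$ and
$\beta_0=(X_0^TX_0)^{-1}X_0^Tf(X_0)$ be the coefficients fitted to noiseless
responses on the two samples.

\begin{prop}
\label{prop:exact}
Suppose that $B<\infty$ and $\sigma^2>0$. Then
$$
B^+ = \frac{1}{n}\,\mE\|X(\beta-\beta_0)\|_2^2
\quad \text{and} \quad
V^+ = \frac{\sigma^2}{2n}\,\mE\|S-S_0^T\|_F^2.
$$
Furthermore:
\begin{enumerate}
\item[(i)] $B^+=0$ if and only if, for some $b \in \mR^p$, we have $f(x)=x^Tb$
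for $Q$-almost every $x$;
\item[(ii)] $V^+=0$ if and only if $p=1$ and $|x_1|$ is almost surely constant.
\end{enumerate}
\end{prop}

\begin{proof}
The two sides of \eqref{eq:bias} differ by $\|X(\beta-\beta_0)\|_2^2$, by the
Pythagorean theorem. The two sides of \eqref{eq:var} differ by
$\|S-S_0^T\|_F^2/2$, by expanding the square. Taking expectations proves the
formulas.

In the rest of the proof, equalities hold almost surely. Recall that two
independent random vectors can be equal only if they are constant. In
particular, if $\sum_{i=1}^n g(x_i)$ equals a constant $c$, then
$g(x_1)=c-\sum_{i=2}^n g(x_i)$ is constant, and its value must be $c/n$.

For (i), if $B^+=0$ then $\beta=\beta_0$, so $\beta$ is a constant $b$. The
normal equations read $\sum_{i=1}^n x_i(f(x_i)-x_i^Tb)=0$, and hence
$x_1(f(x_1)-x_1^Tb)=0$. The law $Q$ has no atom at zero, as otherwise $X=0$
with positive probability. Thus $f(x_1)=x_1^Tb$. Conversely, for such an $f$ we
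have $\beta=\beta_0=b$.

For (ii), note that
$$
S-S_0^T = X_0\big[(X^TX)^{-1}-(X_0^TX_0)^{-1}\big]X^T.
$$
As $X$ and $X_0$ have rank $p$, it follows that $V^+=0$ if and only if
$X^TX=X_0^TX_0$. This holds if and only if $X^TX=\sum_{i=1}^n x_ix_i^T$ is
constant, that is, if and only if $x_1x_1^T$ is constant. In that case
$X^TX=nx_1x_1^T$ has rank at most one, so $p=1$ and $|x_1|$ is constant. The
converse is clear.
\end{proof}

\section{Discussion}

We have derived both halves of the theorem of Rosset and Tibshirani from
inequalities that hold for every pair of full-rank matrices $X,X_0$. We close
with two remarks on the reach of the argument.

\paragraph{Dependent samples.}
Once \eqref{eq:same} and \eqref{eq:random} are taken as the definitions of bias
and variance, the proof of Theorem \ref{thm:main} asks only that $(X,X_0)$ and
$(X_0,X)$ have the same law. Independence is not needed, either among the rows
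or between the two samples. For example, the theorem holds when a fixed design
with $2n$ rows is split uniformly at random into training and test halves,
provided every half has rank $p$.

\paragraph{Ridge regularization.}
A ridge fit does not reproduce linear functions, so \eqref{eq:trip} fails for
it. As the tuning parameter $\lambda$ grows, the ridge versions of $\lambda H$
and $\lambda S$ converge to $XX^T$ and $X_0X^T$. In this limit it is the
Random-X term that is an inner product, and the same scalar inequality points
the other way:
$$
\|X_0X^T\|_F^2 = \tr(X^TX\,X_0^TX_0)
\leq \frac{\|X^TX\|_F^2+\|X_0^TX_0\|_F^2}{2}
= \frac{\|XX^T\|_F^2+\|X_0X_0^T\|_F^2}{2}.
$$
This matches the negative excess variance that \citet[Theorem 5]{rosset2020}
found under heavy regularization.

\begin{thebibliography}{9}

\bibitem[Abadir and Magnus(2005)]{abadir2005}
K.~M. Abadir and J.~R. Magnus.
\newblock {\it Matrix Algebra}.
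\newblock Cambridge University Press, 2005.

\bibitem[Belmega et~al.(2009)]{belmega2009}
E.-V. Belmega, S.~Lasaulce, and M.~Debbah.
\newblock A trace inequality for positive definite matrices.
\newblock {\it Journal of Inequalities in Pure and Applied Mathematics},
10(1), Article 5, 2009. arXiv:1011.6325.

\bibitem[Groves and Rothenberg(1969)]{groves1969}
T.~Groves and T.~Rothenberg.
\newblock A note on the expected value of an inverse matrix.
\newblock {\it Biometrika}, 56(3):690--691, 1969.

\bibitem[Hastie et~al.(2009)]{hastie2009}
T.~Hastie, R.~Tibshirani, and J.~Friedman.
\newblock {\it The Elements of Statistical Learning}.
\newblock Springer, second edition, 2009.

\bibitem[Luan et~al.(2021)]{luan2021}
B.~Luan, Y.~Lee, and Y.~Zhu.
\newblock Predictive model degrees of freedom in linear regression.
\newblock arXiv:2106.15682, 2021.

\bibitem[Mourtada(2022)]{mourtada2022}
J.~Mourtada.
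\newblock Exact minimax risk for linear least squares, and the lower tail of
sample covariance matrices.
\newblock {\it Annals of Statistics}, 50(4):2157--2178, 2022.
arXiv:1912.10754.

\bibitem[Rosset and Tibshirani(2020)]{rosset2020}
S.~Rosset and R.~J. Tibshirani.
\newblock From Fixed-X to Random-X regression: Bias-variance decompositions,
covariance penalties, and prediction error estimation.
\newblock {\it Journal of the American Statistical Association},
115(529):138--151, 2020. arXiv:1704.08160.

\end{thebibliography}

\end{document}
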